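# The Exact Price of Unrestricted Database Attacks in LQ Adaptive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-based linear quadratic controller keeps its data in a database, which an attacker may rewrite without limit. Only the $k$ most recent state measurements are protected. We determine the resulting loss, including its leading constant. For an unknown plant with $n$ states and $m$ inputs, the optimal excess average cost is $(1+o(1))\,mn\gamma\log k/k$, where $\gamma$ is given explicitly by the Riccati equation. One deterministic, time-invariant function of the last $k$ states achieves this bound on every plant of a given compact controllable set. Other controllers can improve the constant only on sets of vanishing volume. The minimax regret over $T$ steps has order $\sqrt T+T\log k/k$. The controller learns the gain only rarely, and preserves it by writing it into the state trajectory. For structured sets of plants, $mn\log k$ is replaced by twice a conditional metric entropy of the optimal gain given the optimal closed loop.

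## 1. Introduction

An adaptive controller depends on its records as well as on its sensors. When the records are held remotely, an intruder can change what the controller has learned without touching the plant. Abbaszadeh Chekan and Langbort [1] called this a *database attack*. They modified the optimistic algorithm of [2] for attacks with known bounds on size and number. Their regret bound grows at least linearly once every record may be altered.

Two remarks in [1] point to a more basic problem. First, false data injection is often modeled with no bound on the injected signal. Second, a controller with a short memory of its own could protect its last $k$ measurements. How well can an unknown plant be controlled if those measurements are all that can be trusted?

The obvious answer is to learn afresh from the protected data. Learning for $k$ steps costs order $\sqrt k$ [3], so this loses order $k^{-1/2}$ per step. However, the controller also influences the measurements that it will see later, and can use them to pass on what it knows. We show that this reduces the optimal loss per step to

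$$
(1+o(1))\,\frac{mn}{\lambda_{\max}\!\big(B(R+B^\top PB)^{-1}B^\top\big)}\cdot\frac{\log k}{k}.
\tag{1}
$$

We also show that a protected window of order $\sqrt T\log T$ is necessary and sufficient for the attack-free regret $O(\sqrt T)$. Restarted learning would need a window of order $T$. Theorem 12 gives the precise statements. They relate to earlier work in two ways.

- **Learning with restricted information.** With full memory, optimal regret grows as $\sqrt T$ [2,3]. The obstruction, identified by Polderman [4], is that plants with the same closed loop can require different gains. A related ambiguity produces the factor $mn\log k$ in (1). Han, Kostina and Hassibi [5] show that order $\log T$ bits are necessary and sufficient for online LQR over a dedicated link. Here there is no such link, and information must be rewritten through the noisy plant before it expires. Shinohara et al. [6] show that using only protected data is worst-case optimal in data-driven control from poisoned records. Learning from a finite window goes back to Robbins [7]. Windows of measurements without past inputs also occur in transformer controllers [8].

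- **Signaling through a plant.** This idea goes back to Witsenhausen [9]. Chen and Gündüz [10] study the trade-off between communication rate and control cost for a known plant. We use pulse-position signaling, which attains capacity per unit cost [11], with a correction phase in the spirit of [12]. In our problem the plant is unknown, the message is the controller's own gain, and the sender keeps forgetting it. Our converse has the form of Rissanen's bound in universal coding [13]. Extracting time marks from a random signal is borrowed from finitary coding [14]. Our stabilizer adapts the idea of assigning different gains to nested regions [15].

Section 2 collects background. Section 3 defines the attack and proves the lower bounds. Section 4 constructs a matching controller and proves the main theorem. Section 5 gives examples, and the Appendix bounds the state.

## 2. A review of LQR control and its regret

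The plant and stage cost are

$$
x_{t+1}=Ax_t+Bu_t+\omega_{t+1},\qquad x_0=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,
$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and known $Q,R\succ0$.

**Assumption 1.** The unknown $\Theta=(A,B)$ lies in a known nonempty compact set $S$ of controllable pairs.

**Assumption 2.** The $\omega_t$ are independent $N(0,I_n)$ vectors.

No stabilizing gain is supplied. Assumption 2 is stronger than the sub-Gaussian assumption of [1], and we use it to identify the constant.

Let $P(\Theta)$ be the stabilizing solution of the algebraic Riccati equation. Put

$$
M=R+B^\top PB,\qquad K=-M^{-1}B^\top PA,\qquad L=A+BK,
$$

$$
\gamma(\Theta)=\min_{\|Bv\|=1}v^\top Mv=\frac1{\lambda_{\max}(BM^{-1}B^\top)}.
\tag{2}
$$

Norms are Euclidean or Frobenius, and logarithms are natural. Positive constants $c,C$ depend only on $S,Q,R$ and may change from line to line. The maps $P,K,L$ are smooth on the set of controllable pairs. Hence they and $\gamma$ are Lipschitz on $S$, and $c\le\gamma\le C$. By compactness, $\|F^i\|\le C(1-c)^i$ for every matrix $F$ within distance $c$ of $L(S)$.

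The regret and excess average cost are

$$
\mathcal R_T(\Theta)=\sum_{t<T}(\mathbb Ec_t-\operatorname{Tr}P),\qquad \rho(\Theta)=\limsup_{T\to\infty}\mathcal R_T(\Theta)/T.
$$

A controller may use a random seed $\xi$ independent of the noise. Write $\mathcal F_t=\sigma(\xi,\omega_1,\dots,\omega_t)$ and

$$
r_t=(u_t-Kx_t)^\top M(u_t-Kx_t),\qquad Z_T=\sum_{t<T}\mathbb Er_t.
$$

**Lemma 1.** If $\mathcal R_T<\infty$, then $\mathcal R_T\le Z_T$ and $\sum_{t\le T}\mathbb E\|x_t\|^2\le C(T+Z_T)$. Moreover, for $1\le j\le T$,

$$
\mathcal R_T\ge(1-C/j)Z_{T-j}-Cj.
$$

*Proof.* Completing the square gives $\mathcal R_T=Z_T-\mathbb Ex_T^\top Px_T$. The stable recursion

$$
x_{t+1}=Lx_t+B(u_t-Kx_t)+\omega_{t+1}
$$

gives the state bound by Young's inequality. It also gives $\mathbb E\|x_s\|^2\le C(1+Z_s)$.

Let $x^\top P_jx\le x^\top Px$ be the optimal noiseless $j$-step cost from $x$. Some state on the optimal trajectory has squared norm at most $C\|x\|^2/j$. Switching to $K$ there shows that $P\preceq P_j+(C/j)I$. By conditional Jensen's inequality, the last $j$ steps of the noisy system cost at least $\mathbb Ex_{T-j}^\top P_jx_{T-j}$. Therefore

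$$
\mathcal R_T\ge Z_{T-j}-(C/j)\mathbb E\|x_{T-j}\|^2-j\operatorname{Tr}P.\qquad\square
$$

We use one result from the adaptive control literature.

**Fact ([3], Theorem 1).** Suppose $\Theta$ is controllable and $L(\Theta)\ne0$. For every neighborhood of $\Theta$ there are $c',T_0>0$ with the following property. For $T\ge T_0$, every randomized controller with access to the entire true history has $\mathcal R_T\ge c'\sqrt T$ on some plant in that neighborhood.

## 3. Unrestricted Database Attacks and Performance Degradation

At time $t$, the controller holds a protected buffer

$$
X_t=(x_{t-k+1},\dots,x_t),\qquad x_s=0\text{ for }s\le0.
$$

Everything else that it wishes to retain is kept in the database, including older states, past inputs and parameter estimates. Before every step, the attacker may replace the database by anything.

The attacker can always present an empty database, and the controller can always ignore the database. Worst-case performance is therefore governed by the **$k$-window controllers**

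$$
u_t=\pi_t(X_t,\xi),
$$

where the $\pi_t$ are measurable. We call such a controller **stationary** if $u_t=\pi(X_t)$, with neither clock nor seed. An exactly stored real input could carry unlimited information in its digits, which is why the buffer holds only measurements. Section 5 treats noisy records of the inputs.

Write $\ell=\log k$. Unless stated otherwise, $k\ge k_0$ for a sufficiently large constant $k_0$.

The buffer reveals the closed-loop matrix to accuracy about $k^{-1/2}$. The next quantity measures what this leaves unknown about the gain. Partition each matrix space into a grid of half-open cubes of side $k^{-1/2}$, called *cells*. Let $[K]$ be the center of the cell containing $K$. For nonempty $E\subseteq S$, define

$$
H_k(E)=\log\max_{\text{cells }\mathcal L}\#\{[K(\Theta)]:\Theta\in E,\ L(\Theta)\in\mathcal L\}.
\tag{3}
$$

Since $K$ is bounded on $S$, we have $0\le H_k(E)\le mn\ell/2+C$.

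Fix a $k$-window controller and a horizon $T'\ge2$. Let $\tau$ be uniform on $\{1,\dots,T'-1\}$ and independent of everything else. Put

$$
Y=(\tau,\xi,x_{\tau-k+1},\dots,x_{\tau-1}),\qquad z=z(\Theta)=\frac{Z_{T'}}{T'-1},
$$

and let $\mathbf P_\Theta$ be the law of $Y$. The next two lemmas show that good control requires $Y$ to reveal the gain, and that revealing it has a cost.

**Lemma 2.** There is a function $\widetilde K(Y)$, not depending on $\Theta$, such that whenever $z\le1$, $\beta\ge1$ and $\delta>0$,

$$
\mathbf P_\Theta\big(\|\widetilde K(Y)-K(\Theta)\|>\delta\big)\le C/\beta+Ce^\beta z/\delta^2.
$$

*Proof.* Write $u_\tau=\pi_Y(x_\tau)$. Let $x\mapsto\widetilde K(Y)x$ be the orthogonal projection of $\pi_Y$ onto the linear maps in $L^2$ of the unit ball. Set $\widetilde K=0$ if $\pi_Y$ is not square integrable there.

Given $\tau$ and the history up to $\tau-1$, the state $x_\tau$ is $N(\mu,I)$. Lemma 1 gives $\mathbb E\|\mu\|^2\le C$. When $\|\mu\|^2\le\beta$, its density on the unit ball is at least $ce^{-\beta}$. The conditional mean of $r_\tau$ is then at least

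$$
ce^{-\beta}\int_{\|x\|\le1}\|\pi_Y(x)-Kx\|^2dx\ge ce^{-\beta}\|\widetilde K(Y)-K\|^2.
$$

Since $\mathbb Er_\tau\le z$, two applications of Markov's inequality finish the proof. $\square$

**Lemma 3.** Fix $\Theta_0\in S$ and put $L_0=L(\Theta_0)$. Let $\mathbf Q$ be the law of $Y$ when the states are generated by $x^0_{t+1}=L_0x^0_t+\omega_{t+1}$, $x^0_0=0$. If $z(\Theta)\le1$, then

$$
\mathrm{KL}(\mathbf P_\Theta\,\|\,\mathbf Q)\le\frac{k+C}{2}\Big(\sqrt{z/\gamma(\Theta)}+C\|L(\Theta)-L_0\|\Big)^2.
$$

*Proof.* Drive both systems with the same noise, and write

$$
x_{t+1}=L_0x_t+g_t+\omega_{t+1},\qquad g_t=B(u_t-Kx_t)+(L-L_0)x_t.
$$

By (2), $\|B(u_t-Kx_t)\|^2\le r_t/\gamma$. Minkowski's inequality and Lemma 1 give

$$
\frac1{T'-1}\sum_{t<T'}\mathbb E\|g_t\|^2\le\big(\sqrt{z/\gamma}+C\|L-L_0\|\big)^2.
$$

Fix $\tau=t$, put $s=\max(0,t-k+1)$, and condition on $\xi$ and the noise before time $s$. If $s\ge1$, then $x_s$ and $x_s^0$ are Gaussians with identity covariance whose means differ by $x_s-x_s^0$. If $s=0$, both vanish. Subsequent transitions differ by the shifts $g_i$. By the chain rule and convexity, the divergence for this $t$ is at most

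$$
\tfrac12\mathbb E\|x_s-x_s^0\|^2+\tfrac12\sum_{i=s}^{t-2}\mathbb E\|g_i\|^2.
$$

Now average over $t$. Each $g_i$ occurs in at most $k$ of the sums, and each $s\ge1$ occurs at most once. Finally, stability of $L_0$ gives $\sum_{s<T'}\|x_s-x_s^0\|^2\le C\sum_{i<T'}\|g_i\|^2$. $\square$

**Theorem 4.** For every $k$-window controller, nonempty $E\subseteq S$, and $T\ge k$,

$$
\sup_{\Theta\in E}\frac{\mathcal R_T(\Theta)}{\gamma(\Theta)T}\ge\frac{2H_k(E)-C\sqrt\ell}{k}.
$$

The same lower bound holds for $\sup_E\rho/\gamma$.

*Proof.* Put $H=H_k(E)$. Choose $e^H$ plants $\Theta_i\in E$ whose closed loops share a cell and whose gains lie in distinct cells. Let

$$
\Gamma=\max_i\frac{k\mathcal R_T(\Theta_i)}{\gamma(\Theta_i)T}.
$$

We may assume $\Gamma\le2H\le C\ell$. Apply Lemma 1 with $j=\lceil\sqrt\ell\rceil$, and take $T'=T-j$. Since $T\ge k$, every $\Theta_i$ satisfies

$$
kz/\gamma\le\Gamma+C\sqrt\ell\le C\ell.
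$$

Let $i$ be uniformly distributed. Lemma 3, with one of the chosen plants as $\Theta_0$, bounds the mutual information:

$$
I(i;Y)\le\max_i\mathrm{KL}(\mathbf P_{\Theta_i}\,\|\,\mathbf Q)\le\Gamma/2+C\sqrt\ell.
$$

In Lemma 2 take $\beta=\sqrt\ell$ and $\delta^2=e^{2\sqrt\ell}/k$. A ball of radius $\delta$ meets at most $e^{C\sqrt\ell}$ cells. Thus $Y$ determines a list of at most $e^{C\sqrt\ell}$ indices that misses $i$ with probability at most $C/\sqrt\ell$. Fano's inequality for lists gives

$$
H-I(i;Y)\le\log2+C\sqrt\ell+(C/\sqrt\ell)H\le C\sqrt\ell.
$$

Hence $\Gamma\ge2H-C\sqrt\ell$. The finite set of plants does not depend on $T$, so the bound passes to the limit superior. $\square$

Some loss remains even when $H_k$ is bounded.

**Proposition 5.** If $S$ contains a line segment on which $K$ is not constant, every $k$-window controller has $\sup_S\rho\ge c/k$.

*Proof.* The derivative of $K$ along the segment is nonzero somewhere. Hence, for every small $\delta$, there are two plants whose gains are $3\delta$ apart and whose closed loops are at most $C\delta$ apart.

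Take $\delta=\varepsilon/\sqrt k$ and suppose that both plants have $\rho\le\varepsilon^3/k$. Lemma 1 with a large fixed $j$ gives $z\le3\varepsilon^3/k$ for large $T'$. By Lemma 3 and Pinsker's inequality, the two laws of $Y$ are within $C\varepsilon$ in total variation. By Lemma 2 with a large fixed $\beta$, each law puts $\widetilde K$ within $\delta$ of its own gain with probability at least $0.9-C\varepsilon$. These two events are disjoint, which is a contradiction for a small constant $\varepsilon$. $\square$

## 4. Self-Refreshing Algorithm

To match Theorem 4, we construct a stationary controller with two properties:

1. An accurate gain can be read from the buffer at almost all times.
2. Rewriting that gain, about once every $k$ steps, costs about $2\gamma H_k(S)$.

### 4.1 Storing the Gain in the State Trajectory

Fix a probing amplitude $G>0$ with $k/\ell\le G^2\le k$, and put

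$$
H=H_k(S),\quad \sigma=6\sqrt{\log\ell},\quad q=\lceil k/\ell^4\rceil,\quad d=mn+1,\quad k'=k-\lceil2k/\ell\rceil.
$$

**Fallback law.** Lemma 13 in the Appendix constructs $\lambda\in(0,1)$ and maps $f_a$, $a=0,1,\dots$, with $\|f_a(x)\|\le C\|x\|$ and the following property. Let $\Theta\in S$. If $x_{i+1}=Ax_i+Bf_{a_i}(x_i)+w_{i+1}$ and $a_{i+1}-a_i\in\{0,1\}$ for $s\le i<t$, with arbitrary $w_i$, then

$$
\|x_t\|\le C_0\max\Big\{\lambda^{a_t-a_s}\|x_s\|,\ \max_{s<i\le t}\lambda^{a_t-a_i}\|w_i\|\Big\}.
\tag{4}
$$

**Messages.** The minimizers in (2) are bounded uniformly on $S$. Let $\mathcal V$ be a set of at most $(C\ell)^m$ vectors containing a point within $1/\ell$ of each minimizer. For an $n\times n$ matrix $F$, let $\mathcal K(F)$ be the lexicographically ordered list of distinct pairs

$$
([K(\Theta')],v),\qquad \Theta'\in S,\quad\|L(\Theta')-F\|\le\ell^7/\sqrt k,\quad v\in\mathcal V.
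$$

By (3), every such list has length at most $N=\ell^Ce^H$. With $p=\lceil N^{1/d}\rceil$, a position in the list can be written as a word in $\{1,\dots,p\}^d$. Also

$$
d\log p\le H+C\log\ell,\qquad p\le\sqrt k.
\tag{5}
$$

Put $h=\sqrt{2\log p}+\sigma$ and $b=q+dp+d\lceil\log_2(p+1)\rceil$. Then $q\le b\le2q$.

**Time marks.** Let $\varphi_t$ be the fractional part of the first coordinate of $x_t$. For $t\ge1$, its conditional density given $\mathcal F_{t-1}$ is a wrapped unit-variance Gaussian density, and so lies in $[1/2,2]$.

Call $t$ a *hit* if $\varphi_t<\ell^3/k$, and a *restart* if $\varphi_t<k^{-10}$. Time $0$ is a restart. A *frame* of $b$ steps opens at each hit that is not a restart and has no hit among the preceding $b$ times. Frames are therefore disjoint, and none opens within $b$ steps after a restart.

Let $a_t$ be the time since the latest restart, capped at $k-1$. It is a function of $X_t$. The *fallback input* is $f_{a_t}(x_t)$.

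**Identification.** Starting at a restart, apply the fallback input for $\lceil\ell^2\rceil$ steps. Then, for each coordinate vector $\mathbf e_i\in\mathbb R^m$, do the following in turn: apply $G\mathbf e_i$ once, apply zero $n$ times, and apply the fallback input for $\lceil\ell^2\rceil$ steps. The whole phase has a fixed length $b_0\le C\ell^2\le b$.

The $n+1$ states following the input $G\mathbf e_i$, divided by $G$, estimate $A^jB\mathbf e_i$ for $0\le j\le n$. Let $\widehat\Theta\in S$ be a least-squares fit to these estimates. The *message* is $(\widehat K,\widehat v)$, where $\widehat K=[K(\widehat\Theta)]$ and $\widehat v\in\mathcal V$ is within $1/\ell$ of a minimizer in (2) for $\widehat\Theta$. All choices use fixed Borel selections.

**Frames.** After identification, the input is $\widehat Kx_t+v_t$, with $v_t=0$ except for the pulses below. A frame is either *loaded* or *idle*, as decided by Algorithm 1. It has three parts.

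- *Quiet part.* No pulse is applied for $q$ steps. Least-squares regression of $x_{t+1}$ on $x_t$ over these steps gives $\widehat F$. For a loaded frame, let the word $\alpha$ be the position of the message in $\mathcal K(\widehat F)$. For an idle frame, let $\alpha=(0,\dots,0)$. In the rest of the frame, define the residual $\eta_t=\|x_{t+1}-\widehat Fx_t\|$.

- *Signal part.* There are $d$ fields of $p$ slots. In field $i$, apply $v_t=(h+\sigma)\widehat v$ in slot $\alpha_i$, and apply no pulse if $\alpha_i=0$. Let $\alpha_i'$ be the first slot of that field with $\eta_t>h$, or $0$ if there is none.

- *Repair part.* There is one slot for each binary digit of each coordinate of the word. Apply $v_t=\ell^2\widehat v$ in the slots where $\alpha$ and $\alpha'$ differ.

The *reading* of a completed frame is $\alpha'$ with those binary digits flipped whose repair slots have $\eta_t>\ell^2/2$. It depends only on the states in the frame.

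> **Algorithm 1. Computation of $u_t$ from $X_t$**
>
> 1. Scan the buffer backwards. Stop at the first time that is a restart or the opening of a completed frame with nonzero reading. Call it the *anchor*. A frame is recognized only if its $b$ preceding times are also in the buffer.
> 2. If the anchor is a restart whose identification phase is still running, propose the input prescribed by that phase.
> 3. Otherwise, recover the message from the anchor, using its identification data or its reading and list. Propose $\widehat Kx_t+v_t$. If $t$ lies in a frame opened after the anchor, that frame is loaded when it opened at least $k'$ steps after the anchor, and idle otherwise. Outside such frames, $v_t=0$.
> 4. If the proposal is undefined or differs from $f_{a_t}(x_t)$ by more than $k$, apply $f_{a_t}(x_t)$. Otherwise apply the proposal.

This is a stationary $k$-window controller. By Lemma 14 in the Appendix, Step 4 ensures

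$$
\sup_t\mathbb E\|x_t\|^{20}\le Ck^{30},
\tag{6}
$$

whether or not messages are read correctly.

We next define the good event. Let $s$ be the latest restart at or before $t$. Call $t$ **regular** if the following hold.

- **(E1)** $t-s\le k^{11}$ and $\|x_s\|\le k^3$.
- **(E2)** $\|\omega_i\|\le\ell$ for $s<i\le t$.
- **(E3)** Every interval of $\lfloor k/\ell\rfloor$ times in $(s,t]$ contains a frame opening.
- **(E4)** Every interval $\mathcal I\subseteq[s,t)$ of $q-1$ or $q$ times satisfies

$$
\sum_{i\in\mathcal I}\omega_{i+1}\omega_{i+1}^\top\succeq\frac q2I,\qquad \Big\|\sum_{i\in\mathcal I}\mathbf1_{\{\|x_i\|\le\ell^3\}}x_i\omega_{i+1}^\top\Big\|\le\ell^4\sqrt q.
$$

If $t$ is regular, so is every time in $[s,t]$.

**Lemma 6.** Each time is regular with probability at least $1-Ck^{-19}$.

*Proof.* The probability of $k^{11}$ consecutive times without a restart is at most $e^{-k/2}$. It therefore suffices to take union bounds over the last $k^{11}+1$ times. By (6), a state among them exceeds $k^3$ in norm with probability at most $Ck^{11+30-60}$.

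Each individual inequality in (E2) or (E4) fails with probability at most $Ce^{-c\ell^2}$. For (E2) and the sample covariance, these are standard Gaussian tail bounds. Each entry of the other sum in (E4) is a martingale with conditionally Gaussian increments of variance at most $\ell^6$.

For (E3), divide an interval into at least $c\ell^3$ blocks of length $2b$. Conditionally on the past, a block has no hit in its first half and a hit in its second half with probability at least $c/\ell$. The first such hit is a frame opening or a restart. Thus the interval contains neither with probability at most $e^{-c\ell^2}$.

Finally, $k^{11}e^{-c\ell^2}\le Ck^{-19}$. $\square$

Call a regular time **operating** if it lies after the identification phase of its latest restart.

**Lemma 7.** At regular times, Algorithm 1 applies its proposal. At all operating times belonging to a restart $s$, it recovers the message produced by that restart, and $\|x_t\|\le C\ell^2$. The message satisfies

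$$
\|\widehat K-K\|\le\frac{CW_s}{G}\le\frac{C\ell^{3/2}}{\sqrt k},\qquad \big|\|B\widehat v\|-1\big|\le\frac C\ell,\qquad \widehat v^\top M\widehat v\le\gamma+\frac C\ell.
\tag{7}
$$

Here, for each fixed $s$, the variable $W_s\ge1$ depends only on $\omega_{s+1},\dots,\omega_{s+b_0}$, and $\mathbb EW_s^2\le C$.

Up to any such operating time, every completed frame opened after $s$ is read correctly, and all residuals in frames opened after $s$ satisfy

$$
\big|\eta_i-\|Bv_i+\omega_{i+1}\|\big|\le1.
\tag{8}
$$

*Proof.* **Identification.** Put $\Omega_i=1+\sum_{j=s+1}^i\lambda^{i-j}\|\omega_j\|$, which is at most $C\ell$ under (E2). During identification, $a_i=i-s$. Since $\lambda^{\ell^2}k^3\le1$, inequality (4) shows that a fallback stretch starting with norm at most $k^3$ ends with $\|x_i\|\le C\Omega_i$.

The next probe therefore has states of norm at most $CG$. Its inputs differ from the fallback input by at most $CG\le k$, so Step 4 accepts them. This argument repeats for each probe.

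Let $W_s$ be the sum of $\Omega_i$ over the last observation times $i$ of the $m$ probes. It has the stated properties. The matrices $B,AB,\dots,A^nB$ are observed with error at most $CW_s/G$. The corresponding matrices of the least-squares fit are within twice that error of the true ones.

The controllability matrix $\mathcal C=[B,\dots,A^{n-1}B]$ has $n$-th singular value at least $c$ on $S$, and

$$
(\widehat A-A)\mathcal C=(\widehat A\widehat{\mathcal C}-A\mathcal C)-\widehat A(\widehat{\mathcal C}-\mathcal C).
$$

Hence $\|\widehat\Theta-\Theta\|\le CW_s/G$. Lipschitz continuity and $k/\ell\le G^2\le k$ give (7). In particular, $F=A+B\widehat K$ is within $C\ell^{3/2}/\sqrt k$ of both $L(\Theta)$ and $L(\widehat\Theta)$. It is therefore uniformly stable.

**Reading.** We proceed by induction on the operating time $t$. Assume that the earlier inputs since identification were as prescribed. Then

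$$
x_{i+1}=Fx_i+Bv_i+\omega_{i+1},\qquad\|v_i\|\le C\ell^2,
$$

so $\|x_i\|\le C\ell^2$ from the end of identification through time $t$.

Consider a completed quiet part $\mathcal I$. Substitute $x_{i+1}=Fx_i+\omega_{i+1}$ in all but the first term of its Gram matrix. By (E4),

$$
\sum_{i\in\mathcal I}x_ix_i^\top\succeq(q/2-C\ell^4\sqrt q)I\succeq(q/4)I.
$$

Using (E4) again, $\|\widehat F-F\|\le C\ell^4/\sqrt q\le C\ell^6/\sqrt k$. Thus the message belongs to $\mathcal K(\widehat F)$, and (8) holds.

A repair slot has residual at least $\ell^2-C\ell$ if it contains a pulse, and at most $\ell+1$ otherwise. The reading is therefore $\alpha$, whatever $\alpha'$ was.

**Retention.** Let $t^*$ be the latest time among $s$ and the openings of loaded frames that opened after $s$ and are complete by time $t$. The first frame opening at or after $t^*+k'$ is loaded. By (E3), such a frame would already be complete if $t-t^*\ge k'+k/\ell+b$. Hence

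$$
t-t^*+b<k'+k/\ell+2b\le k-1.
$$

So $t^*$ and its preceding $b$ times are still in the buffer. Step 1 selects $t^*$, and Step 3 recovers the same message. The anchor cannot change during a frame, so all steps of a frame use the same word. Finally, the proposal is within $C\ell^2\le k$ of the fallback input. This completes the induction. $\square$

### 4.2 Regret Bound Analysis

At an operating time, $u_t-Kx_t=(\widehat K-K)x_t+v_t$. The first term has norm at most $C\ell^{7/2}/\sqrt k$, while every nonzero $v_t$ has norm at least $c$. Consequently,

$$
r_t\le(1+1/\ell)v_t^\top Mv_t+C\|\widehat K-K\|^2\|x_t\|^2.
$$

Let $\mathcal O$ be the set of operating times before $T$. Lemma 1 gives

$$
\mathcal R_T\le U_1+(1+1/\ell)U_2+CU_3,
\tag{9}
$$

where

$$
U_1=\mathbb E\sum_{t<T,\ t\notin\mathcal O}r_t,\qquad U_2=\mathbb E\sum_{t\in\mathcal O}v_t^\top Mv_t,\qquad U_3=\mathbb E\sum_{t\in\mathcal O}\|\widehat K-K\|^2\|x_t\|^2.
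$$

**Lemma 8.** $U_1\le CG^2+CT/k^2$.

*Proof.* Step 4 gives $\|u_t\|\le C\|x_t\|+k$. By (6), $(\mathbb Er_t^2)^{1/2}\le Ck^3$. Lemma 6 and the Cauchy–Schwarz inequality bound the contribution of irregular times by $CTk^{3-19/2}$.

By (4) and the proof of Lemma 7, the regular times of one identification phase contribute at most $C(\|x_s\|^2+G^2+\ell^4)$. This is at most $CG^2$ for $s=0$, and at most $Ck^6$ otherwise. The expected number of later restarts is at most $2Tk^{-10}$. $\square$

**Lemma 9.** $(1+1/\ell)U_2\le\gamma(\sqrt{2H}+C\sigma)^2\,T/k$.

*Proof.* Loaded frames that open at operating times are at least $k'$ apart, and none opens before time $k'$. There are thus at most $T/k'$ of them. By (5) and (7), each signal part costs at most

$$
d(h+\sigma)^2(\gamma+C/\ell)\le(1+C/\ell)\,\gamma(\sqrt{2H}+C\sigma)^2.
$$

It remains to bound repairs, in both loaded and idle frames. By (7) and (8), we have $\alpha'=\alpha$ unless one of the following occurs:

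- An empty signal slot has $\|\omega_{i+1}\|>h-1$.
- An occupied signal slot has $\|\omega_{i+1}\|>\sigma-2$.

The word is fixed before these noises are drawn. Since $\mathbb P(\|\omega\|>\sqrt n+y)\le e^{-y^2/2}$ for $y\ge0$, the conditional probability of either event is at most

$$
dp\,e^{-(h-1-\sqrt n)^2/2}+d\,e^{-(\sigma-2-\sqrt n)^2/2}\le Ce^{-\sigma^2/4}=C\ell^{-9}.
$$

The expected number of frames is at most $2T\ell^3/k$, and one repair costs at most $C\ell^5$. Repairs therefore contribute at most $CT/(k\ell)$.

Since $H\le C\ell$, this term and all factors $1+C/\ell$, including $k/k'$, are absorbed by increasing the coefficient of $\sigma$. $\square$

**Lemma 10.** $U_3\le C(1+T/G^2)$.

*Proof.* The times in $\mathcal O$ belonging to a restart $s$, if any, form an interval $[s+b_0,t_1]$. Stability gives

$$
\sum_{t=s+b_0}^{t_1}\|x_t\|^2\le C\Big(\ell^2+\sum_{t=s+b_0}^{t_1}\|v_t\|^2+\sum_{j=s+b_0+1}^{t_1}\|\omega_j\|^2\Big).
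$$

Multiply by $\|\widehat K-K\|^2$ and use (7). The first term contributes at most $C$ per restart, hence $C(1+Tk^{-10})$ in expectation. The second contributes at most $C\ell^3U_2/k\le CT/k$ in total.

For the third term, fix $j<T$. A restart $s$ contributes only if no restart occurs strictly between $s+b_0$ and $j$. Successive conditioning bounds the expected contribution of $\omega_j$ by

$$
\frac C{G^2}\sum_{0\le s<j-b_0}\mathbb P(s\text{ is a restart})\,\mathbb EW_s^2\,\big(1-\tfrac12k^{-10}\big)^{j-s-b_0-1}.
$$

This is at most $C/G^2$, because each $s\ge1$ is a restart with probability at most $2k^{-10}$. Sum over $j$ and use $G^2\le k$. $\square$

Substituting Lemmas 8–10 into (9) proves the following.

**Theorem 11.** For every $\Theta\in S$, every $T\ge1$ and every database attack, Algorithm 1 satisfies

$$
\mathcal R_T(\Theta)\le\gamma(\Theta)\Big(\sqrt{2H_k(S)}+C\sqrt{\log\log k}\Big)^2\frac Tk+C\Big(G^2+\frac T{G^2}\Big).
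$$

Together with Section 3, this yields the main result. Volume means outer Lebesgue measure.

**Theorem 12.** Let Assumptions 1 and 2 hold.

**(a)** As $k\to\infty$,

$$
\inf_\pi\sup_{\Theta\in S}\frac{\rho(\Theta)}{\gamma(\Theta)}=\frac{2H_k(S)+O(\sqrt{\log k\,\log\log k})}{k}.
$$

The infimum may be taken over all $k$-window controllers or only over stationary ones.

Suppose in addition that $S$ has nonempty interior. Then $2H_k(S)=mn\log k+O(1)$, and the following hold.

**(b)** Algorithm 1 with $G^2=k$ satisfies, uniformly on $S$,

$$
\rho(\Theta)\le(1+o(1))\,mn\,\gamma(\Theta)\frac{\log k}{k}.
$$

Conversely, for every $\varepsilon>0$ and every sequence of $k$-window controllers,

$$
\operatorname{vol}\Big\{\Theta\in S:\rho(\Theta)\le(1-\varepsilon)\,mn\,\gamma(\Theta)\frac{\log k}{k}\Big\}\longrightarrow0.
$$

**(c)** For all sufficiently large $T$ and all $2\le k\le T$, the minimax regret over $k$-window controllers satisfies

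$$
c\Big(\sqrt T+\frac{T\log k}{k}\Big)\le\inf_\pi\sup_{\Theta\in S}\mathcal R_T(\Theta)\le C\Big(\sqrt T+\frac{T\log k}{k}\Big).
$$

*Proof.* Theorem 4 and Theorem 11 with $G^2=k$ give (a). The bound $H_k(S)\le mn\ell/2+C$ then gives the first part of (b).

To relate entropy to volume, consider $\Phi(\Theta)=(K,L)$. The definition of $K$ gives $RK=-B^\top PL$, and hence $A=(I+BR^{-1}B^\top P)L$. If $A$ is invertible, so is $L$. The plant is then recovered from $(K,L)$ by

$$
P=\sum_{i\ge0}(L^\top)^i(Q+K^\top RK)L^i,\qquad B=-P^{-1}L^{-\top}K^\top R,\qquad A=L-BK.
$$

These formulas are smooth when $L$ is stable and invertible. Thus $\Phi$ has a Lipschitz inverse on $\Phi(U)$ for each compact $U\subseteq S\cap\{\det A\ne0\}$.

For nonempty $E\subseteq S$, the set $\Phi(E)$ is covered by at most $Ck^{n^2/2}e^{H_k(E)}$ product cells, each of volume $k^{-(n^2+mn)/2}$. The domain and range of $\Phi$ have the same dimension, so

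$$
\operatorname{vol}(E\cap U)\le C_U\,e^{H_k(E)}k^{-mn/2}.
\tag{10}
$$

Taking $E=S$ and $U$ a small closed ball proves $2H_k(S)\ge mn\ell-C$.

Let $E_k$ be the exceptional set in (b). If it is nonempty, Theorem 4 gives

$$
2H_k(E_k)\le(1-\varepsilon)mn\ell+C\sqrt\ell.
$$

By (10), $\operatorname{vol}(E_k\cap U)\le k^{-\varepsilon mn/2+o(1)}$. The set $\{\det A=0\}$ is null, so $\operatorname{vol}(S\setminus U)$ can be made arbitrarily small. This proves (b).

For (c), first let $k\ge k_0$. Theorem 4 gives the lower bound $cT\ell/k$. The Fact in Section 2, applied at an interior plant with invertible $A$, gives $c\sqrt T$. For the upper bound, apply Theorem 11 with the possibly shorter window

$$
k_*=\min\{k,\lceil\sqrt T\log T\rceil\},\qquad G^2=k_*/\log k_*.
$$

Then $G^2\le C\sqrt T$ and $T\log k_*/k_*\le T\ell/k+C\sqrt T$.

If $k<k_0$, a $k$-window controller is also a $k_0$-window controller, so the lower bound is $cT$. The controller $u_t=f_t(x_t)$ has bounded second moments by (4), and hence regret at most $CT$. $\square$

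**Remark.** The bounds on $\rho$ for Algorithm 1 hold from any initial state and any initial buffer content. The recursion in Lemma 14 gives (6) for all large $t$, and the remaining analysis uses only times since the latest restart. The controller therefore also recovers from a one-time corruption of the protected buffer.

## 5. Examples

**A scalar plant.** For $n=m=1$, we have $\gamma=P+R/B^2$. At $A=B=Q=R=1$, the coefficient of $\log k/k$ in (1) is $(3+\sqrt5)/2$. The number $1/(2\gamma)$ is the slope at zero of the scalar capacity–cost function in [10]. Thus (1) is the cost of sending $\frac12\log k$ nats through the plant once per window.

**A known input coefficient.** Fix a scalar $B\ne0$, and let $A$ range over a compact interval of positive numbers with nonempty interior. The Riccati equation gives

$$
L+\frac1L=A+\frac{A_c^2}{A},\qquad A_c=\sqrt{1+B^2Q/R},\qquad K=\frac{L-A}{B}.
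$$

If the interval excludes $A_c$, then $dL/dA$ is bounded away from zero and $H_k(S)=O(1)$. Proposition 5 and Theorem 11 place the minimax excess cost between $c/k$ and $C\log\log k/k$.

If $A_c$ is an interior point, then $L$ has a nondegenerate maximum there, while $dK/dA=-1/B$. A single closed-loop cell can then correspond to order $k^{1/4}$ gain cells, and no more. Hence $H_k(S)=\frac14\log k+O(1)$, and the minimax value of $\rho/\gamma$ is $(\frac12+o(1))\log k/k$.

**Noisy input records.** Suppose the buffer also protects $y_t=Du_{t-1}+\nu_t$, with $D$ known and invertible and $\nu_t$ independent standard Gaussian noise. Assume that $S$ has nonempty interior and that $A$ is invertible on $S$.

The augmented state $(x_t,y_t)$ has system matrices $\operatorname{diag}(A,0)$ and $[B^\top\ D^\top]^\top$, which are controllable by the Hautus test. Give it the weights $\operatorname{diag}(Q,\varepsilon I)$ and $R-\varepsilon D^\top D\succ0$, for a small $\varepsilon>0$. This changes every average cost by the constant $\varepsilon m$.

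The optimal gain is $[K\ 0]$, and the optimal closed loop contains the block $DK$. Thus $H_k=O(1)$, and the minimax excess cost lies between $c/k$ and $C\log\log k/k$, with constants depending also on $D$. Recording the inputs at any fixed positive noise level therefore saves at most a logarithmic factor.

## 6. Conclusion

Under unrestricted database attacks, the long-run loss of an LQ learner is governed by the cost of remembering its gain. The controller must rewrite $H_k(S)$ nats in each window, at a cost of $2\gamma$ per nat. For unstructured plants this gives the exact leading term (1) and the minimax regret $\sqrt T+T\log k/k$. A clock and randomization do not improve the leading term.

The analysis is asymptotic in $k$. We have not optimized $k_0$, the lower-order constants or the computation per step. When $H_k$ is bounded, a factor $\log\log k$ remains between Proposition 5 and Theorem 11.

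## Appendix

We construct the fallback law and prove (6). Neither argument depends on correct identification or decoding.

**Lemma 13.** There are $\lambda\in(0,1)$, $C_0\ge1$ and maps $f_a$ with $\|f_a(x)\|\le C\|x\|$ for which (4) holds.

*Proof.* By compactness, there are gains $K_0,\dots,K_{J-1}$ and constants $\kappa\ge1$ and $\lambda\in(0,1)$ such that every $\Theta\in S$ has an index $j_*$ with

$$
\|(A+BK_{j_*})^i\|\le\kappa\lambda^{2i}\qquad(i\ge0).
$$

Put $\kappa'=\max_{\Theta,j}\|A+BK_j\|/\lambda$, and choose $\Delta>\kappa\big(\kappa'+1+(1-\lambda)^{-1}\big)$. Define $f_a(0)=0$ and, for $x\ne0$,

$$
f_a(x)=K_jx,\qquad j=\big\lfloor\log_\Delta(\lambda^{-a}\|x\|)\big\rfloor\bmod J.
$$

Let $y_i=\lambda^{-a_i}x_i$. Let $\mu$ be the maximum of $\|y_s\|$ and the numbers $\lambda^{-a_i}\|w_i\|$ for $s<i\le t$. The case $\mu=0$ is trivial. Otherwise, take the least integer $\nu\equiv j_*\pmod J$ with $\Delta^\nu>\mu$. Then $\Delta^\nu\le\Delta^J\mu$.

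The sequence $\|y_i\|$ starts below $\Delta^\nu$. Whenever it crosses this level from below, its value is at most $(\kappa'+1)\Delta^\nu$. While it remains in $[\Delta^\nu,\Delta^{\nu+1})$, the gain is $K_{j_*}$. Every value produced during that stay is therefore at most

$$
\kappa(\kappa'+1)\Delta^\nu+\frac{\kappa\mu}{1-\lambda}<\Delta^{\nu+1}.
$$

Hence $\|y_t\|<\Delta^{\nu+1}\le\Delta^{J+1}\mu$. This is (4) with $C_0=\Delta^{J+1}$. $\square$

**Lemma 14.** Under Algorithm 1, $\sup_t\mathbb E\|x_t\|^{20}\le Ck^{30}$.

*Proof.* By Step 4,

$$
x_{t+1}=Ax_t+Bf_{a_t}(x_t)+w_{t+1},\qquad\|w_{t+1}\|\le\zeta_{t+1}:=Ck+\|\omega_{t+1}\|.
$$

Put $a_t^+=\min(a_t+1,k-1)$. Define $\chi_0=\|x_0\|$ and

$$
\chi_{t+1}=\max\{\lambda^{a_t^+-a_t}\chi_t,\ \zeta_{t+1}\}\times\begin{cases}C_0&\text{if }t+1\text{ is a restart},\\1&\text{otherwise.}\end{cases}
$$

Apply (4) between consecutive restarts. At the later restart $s'$, use $a_{s'-1}^+$ as the terminal index, which does not affect the trajectory up to $s'$. By induction, $\|x_s\|\le\chi_s$ at every restart, and $\|x_t\|\le C_0\chi_t$ at every time.

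Let $\psi(a)=\min\{\lambda^{-10a},4C_0^{20}\}$ and $V_t=\psi(a_t)\chi_t^{20}$. Let $\theta_t\in[\frac12k^{-10},2k^{-10}]$ be the conditional probability that $t+1$ is a restart. Then

$$
\mathbb E[V_{t+1}\mid\mathcal F_t]\le\lambda^{20(a_t^+-a_t)}\big((1-\theta_t)\psi(a_t^+)+\theta_tC_0^{20}\big)\chi_t^{20}+Ck^{20}.
$$

If $a_t<k-1$, the first term is at most $(\lambda^{10}+\theta_tC_0^{20})V_t$. If $a_t=k-1$, then $\psi(a_t)=4C_0^{20}$ and the first term equals $(1-\frac34\theta_t)V_t$. For $k\ge k_0$, both cases give

$$
\mathbb EV_{t+1}\le\big(1-\tfrac14k^{-10}\big)\mathbb EV_t+Ck^{20}.
$$

Since $V_0=0$, we obtain $\mathbb EV_t\le Ck^{30}$. The claim follows from $\psi\ge1$ and $\|x_t\|\le C_0\chi_t$. $\square$
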